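\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Gap}{Gap}

\title{Stochastic Gradient Descent Finds Nash Equilibria of General-Sum Stochastic Games: A Program without Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stationary Nash equilibria of a discounted stochastic game are the global minima of a non-linear program of Filar and Vrieze, but descent on that program can stop at a local minimum. For every finite $N$-player general-sum game, we give an explicit program on a sphere, larger only by a constant factor, in which this obstacle is absent. Its objective has a Lipschitz gradient, its minimizers encode exactly the stationary equilibria, and it decreases quadratically along some direction from every other critical point. We prove that projected stochastic gradient descent on this program, with step-sizes $n^{-\alpha}$, $1/2<\alpha<1$, and any bounded non-degenerate martingale noise, converges almost surely to the global minimum. No annealing, restarts or comparisons of function values are used. For $\alpha>2/3$ the policies converge to a single equilibrium, and the Nash gap decays polynomially with an exponent that does not depend on the game. In irreducible games the gradient can be estimated along one trajectory of play, which gives a model-free actor-critic algorithm with the same guarantees. The underlying theorem holds for every smooth non-negative loss on a sphere or a box, and yields global optimality up to a factor arbitrarily close to one. In particular, it covers non-linear function approximation.
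\end{abstract}

\noindent\textbf{Keywords:} stochastic games, Nash equilibrium, optimization landscape, stochastic approximation, avoidance of traps.

\section{Introduction}
A stochastic game \cite{shapley} is a Markov decision process steered by several agents at once, each with its own reward. Filar and Vrieze \cite{fv} expressed the stationary Nash equilibria (NE) of a discounted game as the global minima of a non-linear program in the values and policies. In their zero-sum program every local minimum is global. This fails for general-sum games.

Prasad, Prashanth and Bhatnagar \cite{ppb} proposed to solve general-sum games by descent all the same. They sought a descent direction whose ordinary differential equation (ODE) has the equilibria as its only stable rest points. A model-free stochastic approximation scheme would follow this direction without ever summing over joint actions. Learning an equilibrium would then be an ordinary training problem.

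Their direction does not achieve this: in the prisoner's dilemma it leads away from the only equilibrium (Section \ref{sec:pd}). A better loss of the usual kind would not help. Any continuous objective on a compact set, whose minimizers map continuously onto the equilibria, has a spurious local minimum in some $2\times2$ game (Proposition \ref{prop:ghost}).

We show that the goal of \cite{ppb} can nevertheless be reached, and that the ordinary stochastic gradient suffices. The argument has four steps.
\begin{description}
\item[Step 1 (Lifting):] We keep two candidate solutions. Each is the direction of a vector, and the squared length of that vector is its weight. The objective is the weighted sum of their losses, with the second loss multiplied by a constant $\lambda>1$.
\item[Step 2 (Landscape):] For all but finitely many $\lambda$, one weight vanishes at every non-optimal critical point. Each such point is a saddle, and the stable rest points of the gradient ODE encode exactly the NE (Theorem \ref{thm:landscape}).
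\item[Step 3 (Global convergence):] The objective need not be twice differentiable at these saddles, and they can attract open sets under the ODE. We prove that stochastic gradient descent (SGD) still avoids them almost surely (Theorem \ref{thm:sgd}). This holds for every smooth non-negative loss and is our main result.
\item[Step 4 (Algorithms):] We obtain two lifted stochastic gradient algorithms, the model-based OFF-LSG and the model-free ON-LSG. Both converge almost surely to a stationary NE (Theorems \ref{thm:off} and \ref{thm:on}). The equilibria need not be isolated, pure or regular.
\end{description}

The mechanism is as follows. With step-size $\gamma_n$, descent shrinks the vector of the worse candidate to length about $\sqrt{\gamma_n}$. At that length, the noise turns the vector through angles of order one per unit of ODE time, however small $\gamma_n$ is. The lighter candidate therefore keeps exploring while the heavier one settles. When it finds a sufficiently better region, the gradient transfers the weight to it.

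The guarantees are asymptotic. Finding an equilibrium is PPAD-hard already with one state and two players \cite{cdt}, and we claim no polynomial bound on the transient.

\paragraph{Map of the paper.}
Section \ref{sec:related} discusses earlier work and Section \ref{sec:def} fixes notation. Sections \ref{sec:program} and \ref{sec:landscape} construct the program and find its critical points. Sections \ref{sec:off} and \ref{sec:on} give the algorithms, whose convergence is proved in Section \ref{sec:proof}. Section \ref{sec:examples} shows why the main features of the construction are needed, and Section \ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
\textbf{Equilibria by minimization.}
Prasad and Bhatnagar \cite{pb} study the failure of gradient schemes on the Filar--Vrieze program. Gemp, Marris and Piliouras \cite{gemp} give a loss for normal-form games that has an unbiased estimator. They note that SGD on it has no global guarantee, and obtain one by bandit search over a mesh instead. Ahmadi and Hall \cite{ah} encode bimatrix equilibria in a function without spurious critical points, the product of a quartic and an exponential in one extra variable. That function can be driven to zero through the unbounded extra variable alone, so descent need not approach a solution. Our domain is compact, and a small objective value certifies an approximate equilibrium.

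\textbf{Learning dynamics.}
For general stochastic games, gradient methods have local guarantees \cite{giannou}, and actor-critic methods have guarantees of approximate equilibrium \cite{mws}. Global convergence in repeated games is known through explicit testing and random search \cite{fy,gl}. Deterministic dynamics face topological \cite{mpps} and complexity-theoretic \cite{bpp} barriers. These do not apply here, because our ODE has non-equilibrium rest points and relies on noise to leave them. Wang \cite{wang} constructs globally convergent updates for normal-form games. They read the whole payoff table, and either run a search along the orbit or use algebraic data describing an equilibrium. What is new here is that SGD on a fixed, explicit objective is enough.

\textbf{Homogeneous lifts.}
Representing a weighted candidate by one vector, through a $2$-homogeneous function, is the conic parametrization of Chizat and Bach \cite{cb,chizat}. That a zero block opens descent directions is an idea of Haeffele and Vidal \cite{hv}. Global convergence in \cite{cb,chizat} needs infinitely or exponentially many particles. We use two, and the unequal factors on their losses are what make the proof work.

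\textbf{Global optimization by noise.}
Annealed stochastic approximation \cite{gm} injects noise of infinite total variance and cools logarithmically. Engquist, Ren and Yang \cite{ery} obtain polynomial rates by choosing the noise level from the current function value. Our noise has finite total variance and needs no such adaptation.

\textbf{Avoidance of traps.}
The theorems of \cite{pemantle,bd,mhkc} use a linearization at the saddle, and the non-smooth theory of \cite{ddj} uses an active manifold. Our saddles have neither in general, and in non-smooth problems non-minimizing points can attract noisy iterates \cite{li}. Lemma \ref{lem:escape} supplies the avoidance result that we need. The passage from convergence of values to convergence of iterates follows the \L{}ojasiewicz method of \cite{tadic,dk}.

\section{Formal Definitions}\label{sec:def}
There are $N$ agents, a finite state space $\cS$ and finite action sets $\cA^i(x)$. If the joint action $a$ is played in state $x$, agent $i$ receives a reward in $[0,1]$ with mean $r^i(x,a)$, and the next state is $x'$ with probability $p(x'|x,a)$. The joint law of the rewards and the next state depends only on $(x,a)$. The discount factor is $\beta\in(0,1)$, and $R=1/(1-\beta)$.

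\paragraph{Notation.}
A stationary profile $\pi$ gives probability $\pi^i(x,k)$ to action $k\in\cA^i(x)$, and $\pi^{-i}(x,a^{-i})=\prod_{j\ne i}\pi^j(x,a^j)$. The expected discounted reward of agent $i$ from state $x$ is $v^i_\pi(x)\in[0,R]$. Norms are Euclidean, $\Sp^{d-1}$ is the unit sphere of $\R^d$, and $\grad$ is the gradient along a sphere. We put $\hat z=z/|z|$, and let $\hat z$ be a fixed unit vector when $z=0$.

\begin{definition}[Nash equilibrium]
Let
\[
\Gap(\pi)=\max_{i,\,x,\,\tilde\pi^i}\big(v^i_{(\tilde\pi^i,\pi^{-i})}(x)-v^i_\pi(x)\big).
\]
The profile $\pi$ is a stationary NE if $\Gap(\pi)=0$.
\end{definition}
Every finite discounted game has a stationary NE \cite{fink}. For value estimates $v=(v^i(x))$, the Bellman error of action $k$ is
\[
g^i_{x,k}(v,\pi)=\sum_{a:\,a^i=k}\pi^{-i}(x,a^{-i})\Big(r^i(x,a)+\beta\sum_{x'}p(x'|x,a)v^i(x')-v^i(x)\Big).
\]

\section{A Lifted Optimization Problem}\label{sec:program}
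\paragraph{Basic idea.}
A profile is Nash exactly when, for some $v$, all the conditions $g^i_{x,k}\le0$ and $\pi^i(x,k)g^i_{x,k}=0$ hold. These are the SG-SP conditions of \cite{ppb}. We turn them into a smooth loss on a sphere and then combine two copies of it.

\paragraph{Loss.}
Let $\Theta$ be the set of triples $\theta=(\pi,v,s)$, where $\pi$ is a stationary profile and all $v^i(x)$ and $s^i(x,k)$ lie in $[0,R]$. Put
\begin{equation}\label{eq:f}
f(\theta)=\sum_{i,x,k}\Big[\pi^i(x,k)s^i(x,k)+\big(g^i_{x,k}(v,\pi)+s^i(x,k)\big)^2\Big].
\end{equation}
This is the Filar--Vrieze objective written with slack variables $s$, plus a quadratic penalty for its constraints.

\begin{lemma}\label{lem:gap}
For $\theta=(\pi,v,s)\in\Theta$ we have $\Gap(\pi)\le R\big(f(\theta)+2\sqrt{f(\theta)}\big)$. Conversely, if $\pi$ is Nash, then $f(\pi,v,s)=0$ for some $v$ and $s$. In particular, $\min_\Theta f=0$.
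\end{lemma}
\begin{proof}
All terms of \eqref{eq:f} are non-negative. Hence $g^i_{x,k}\le\sqrt f$ and $\sum_k\pi^i(x,k)g^i_{x,k}\ge-\sqrt f-f$. Iterating the Bellman operator of $(\tilde\pi^i,\pi^{-i})$ on the first inequality gives $v^i_{(\tilde\pi^i,\pi^{-i})}\le v^i+R\sqrt f$. Iterating that of $\pi$ on the second gives $v^i_\pi\ge v^i-R(\sqrt f+f)$. Subtraction proves the bound.

If $\pi$ is Nash and $v=v_\pi$, then $-R\le g^i_{x,k}\le0$ and $\sum_k\pi^i(x,k)g^i_{x,k}=0$. Take $s=-g$.
\end{proof}

\paragraph{Constraints.}
Let $d=1+2\sum_{i,x}|\cA^i(x)|$. The cube $[0,1]^{d-1}$ maps polynomially onto $\Theta$ as follows. Each value and each slack is $R$ times a coordinate. A distribution on $m$ actions is written as $t_k\prod_{l<k}(1-t_l)$, $1\le k\le m$, using $m-1$ coordinates and $t_m=1$.

In turn, $\Sp^{d-1}$ maps onto the cube by
\begin{equation}\label{eq:cube}
t_j=\frac{4d\,u_j^2}{(1+d\,u_j^2)^2},\qquad 1\le j\le d-1.
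\end{equation}
Indeed, $t_j$ takes every value in $[0,1]$ as $u_j$ ranges over $[0,d^{-1/2}]$, and any such $u_1,\dots,u_{d-1}$ can be completed to a unit vector. Call the composite map $\theta(u)$. The \emph{game loss} is $\ell(u)=f(\theta(u))$. It is a smooth rational function on $\Sp^{d-1}$ with minimum $0$.

\paragraph{Objective.}
Now let $\ell:\Sp^{d-1}\to[0,\infty)$ be any $C^\infty$ function, with $d\ge2$, and write $\ell_*=\min\ell$. Define $L(z)=|z|^2\ell(\hat z)$ on $\R^d$. Then
\begin{equation}\label{eq:gradL}
\nabla L(z)=2\ell(\hat z)z+|z|\grad\ell(\hat z).
\end{equation}
This gradient is continuous at $0$. Away from $0$ the Hessian is homogeneous of degree zero, hence bounded. So $\nabla L$ is Lipschitz.

Fix $\lambda>1$ and put $\lambda_1=1$, $\lambda_2=\lambda$. The lifted problem is
\begin{equation}\label{eq:program}
\boxed{\ \min\ F(w)=L(z_1)+\lambda L(z_2)\quad\text{over } w=(z_1,z_2)\in\Sp^{2d-1}.\ }
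\end{equation}
We call $\hat z_\nu$ candidate $\nu$, and $|z_\nu|^2$ its weight. The weights sum to one.

\section{Critical Points of the Lifted Problem}\label{sec:landscape}
\begin{definition}[Non-resonance]
The number $\lambda>1$ is \emph{non-resonant} if it is not the ratio of two positive critical values of $\ell$.
\end{definition}

\begin{lemma}\label{lem:sard}
For any $\ell$, almost every $\lambda>1$ is non-resonant. A game loss has finitely many critical values, and hence finitely many resonant $\lambda$. If $r$, $p$ and $\beta$ are algebraic, every transcendental $\lambda>1$ is non-resonant.
\end{lemma}
\begin{proof}
A resonant $\lambda$ is a critical value of the smooth function $(u,u')\mapsto\ell(u)/\ell(u')$ on $\{\ell(u')>0\}$. Sard's theorem gives the first claim. By the Tarski--Seidenberg theorem, the critical values of a game loss form a semialgebraic subset of $\R$. It has measure zero, so it is finite. For algebraic data it is defined over the real algebraic numbers, so its elements are algebraic.
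\end{proof}

Thus $\lambda=e$ serves for all games with rational data. A uniform draw from $(1,2)$ serves, with probability one, for any given game.

\begin{theorem}[Landscape]\label{thm:landscape}
Let $\ell$ be a game loss and let $\lambda$ be non-resonant.
\begin{enumerate}
\item[(a)] The minimum of \eqref{eq:program} is $0$. At a minimizer, every candidate of positive weight encodes a stationary NE. Every stationary NE arises in this way.
\item[(b)] Every critical point $w$ with $F(w)>0$ lies on a unit-speed great circle $w(t)$ with $w(0)=w$ and $F(w(t))=F(w)\cos^2t$. In particular, every local minimum is global.
\item[(c)] The Lyapunov stable rest points of $\dot w=-\grad F(w)$ are exactly the global minimizers.
\end{enumerate}
\end{theorem}

The proof uses the following lemma, which holds for any $\ell$.

\begin{lemma}\label{lem:crit}
Let $\lambda$ be non-resonant, and let $w$ be a critical point with $c=F(w)>0$. Then $z_\nu=0$ for exactly one $\nu$, and for that $\nu$ the number $c/\lambda_\nu$ is not a critical value of $\ell$.
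\end{lemma}
\begin{proof}
Euler's identity gives $\grad F(w)=\nabla F(w)-2F(w)w$. By \eqref{eq:gradL}, its block $\nu$ is
\begin{equation}\label{eq:block}
\lambda_\nu\nabla L(z_\nu)-2F(w)z_\nu
=2\big(\lambda_\nu\ell(\hat z_\nu)-F(w)\big)z_\nu+\lambda_\nu|z_\nu|\grad\ell(\hat z_\nu).
\end{equation}
The two terms on the right are orthogonal. So at a critical point, $z_\nu\ne0$ implies that $c/\lambda_\nu$ is a critical value of $\ell$. By non-resonance, $c$ and $c/\lambda$ are not both critical values. Since at least one block is non-zero, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:landscape}]
Part (a) follows from Lemma \ref{lem:gap}, since $\theta(\cdot)$ is onto. For (b), choose $u_*$ with $\ell(u_*)=0$. Replace the zero block of $w$ by $u_*\sin t$, and multiply the other block by $\cos t$.

For (c), note that $F$ has finitely many critical values, by \eqref{eq:block} and Lemma \ref{lem:sard}. Let $w$ be critical with $F(w)=c>0$, and let $c'$ be the largest critical value below $c$. By (b) there are points arbitrarily close to $w$ with $F<c$. Along their trajectories $F$ decreases to a critical value, which is at most $c'$. Hence $w$ is unstable.

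For stability we use the \L{}ojasiewicz inequality \cite{bdl}: near any point $w_0$ of its open domain, a $C^1$ semialgebraic function $\Phi$ satisfies $|\nabla\Phi|\ge c_0|\Phi-\Phi(w_0)|^\vartheta$ for some $c_0>0$ and $\vartheta<1$. Apply this to $\Phi(w)=F(w/|w|)$ and use compactness of the zero set. We obtain $c_0,\delta_0>0$ and $\vartheta\in(1/2,1)$ such that
\begin{equation}\label{eq:loj}
|\grad F(w)|\ge c_0F(w)^\vartheta\qquad\text{whenever }F(w)\le\delta_0.
\end{equation}
The trajectory from such a $w$ has length at most $F(w)^{1-\vartheta}/(c_0(1-\vartheta))$. This proves that each minimizer is stable.
\end{proof}

\section{OFF-LSG: Offline, Model-Based}\label{sec:off}
\paragraph{Update rule.}
Let $\Gamma(w)=w/|w|$, with $\Gamma(0)$ any unit vector. From an arbitrary $w_1\in\Sp^{2d-1}$, projected SGD is
\begin{equation}\label{eq:sgd}
w_{n+1}=\Gamma\big(w_n-\gamma_n(\nabla F(w_n)+\xi_{n+1})\big),\qquad w_n=(z_{1,n},z_{2,n}).
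\end{equation}
The sequences $w_n$ and $\xi_n$ are adapted to a filtration $(\cF_n)$, and $\E_n$ denotes expectation given $\cF_n$.

\begin{assumption}\label{as:step}
The step-sizes are positive and deterministic, with
\[
\sum_n\gamma_n=\infty,\qquad\sum_n\gamma_n^2<\infty,\qquad\gamma_n/\gamma_{n+1}=1+o(\gamma_n).
\]
\end{assumption}
\begin{assumption}\label{as:noise}
There are constants $B,\sigma>0$ such that $\E_n\xi_{n+1}=0$, $|\xi_{n+1}|\le B$ and $\E_n[\xi_{n+1}\xi_{n+1}^\top]\succeq\sigma^2I$.
\end{assumption}

Assumption \ref{as:step} holds for $\gamma_n=\gamma_1n^{-\alpha}$ with $1/2<\alpha<1$. OFF-LSG is \eqref{eq:sgd} for the game loss, with $\xi_{n+1}=\sigma\chi_{n+1}$. Here $\sigma>0$ is arbitrary and the $\chi_n$ are independent and uniform on $\{-1,1\}^{2d}$. The coordinates encoding $\pi$ form the actor, and those encoding $(v,s)$ form the critic. They share one step-size.

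\paragraph{Output.}
The \emph{leader} $\nu_n$ is initially a candidate of largest weight. It changes only when its weight falls below $1/3$, so its weight is always at least $1/3$. Put $u_n=\hat z_{\nu_n,n}$, and for a game let $\pi_n$ be the profile in $\theta(u_n)$. The choice of leader does not enter \eqref{eq:sgd}.

\paragraph{Main results.}
\begin{theorem}[Global convergence of SGD]\label{thm:sgd}
Let $\ell:\Sp^{d-1}\to[0,\infty)$ be any $C^\infty$ function, let $\lambda$ be non-resonant, and let Assumptions \ref{as:step} and \ref{as:noise} hold. Then, almost surely, $F(w_n)$ converges and
\[
\limsup_{n\to\infty}\ell(u_n)\le\lim_{n\to\infty}F(w_n)\le\lambda\ell_*.
\]
In particular, if $\ell$ has a zero, then $\ell(u_n)\to0$ almost surely.
\end{theorem}

\begin{theorem}[Convergence to Nash equilibrium]\label{thm:off}
Let $\ell$ be the loss of any finite discounted stochastic game. Under the hypotheses of Theorem \ref{thm:sgd}, and in particular for OFF-LSG, the following hold almost surely.
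\begin{enumerate}
\item[(a)] The distance from $\pi_n$ to the set of stationary NE tends to zero.
\item[(b)] If $\gamma_n=\gamma_1n^{-\alpha}$ with $2/3<\alpha<1$, then $\pi_n$ converges to a stationary NE, and $\Gap(\pi_n)=o(n^{-(1-\alpha)/2})$.
\end{enumerate}
\end{theorem}
Both theorems are proved in Section \ref{sec:proof}.

\section{ON-LSG: Online and Model-Free}\label{sec:on}
Now $r$ and $p$ are unknown. Each agent sees the state, its own action and its own reward, and may broadcast scalars. We make the same recurrence assumption as \cite{ppb}.

\begin{assumption}\label{as:irr}
The state chain is irreducible under every stationary profile.
\end{assumption}

Given a candidate with profile $\pi$, define its test policy by
\[
\bar\pi^i(x,k)=\frac{N\pi^i(x,k)+|\cA^i(x)|^{-1}}{N+1}.
\]
Let $\omega=(x,a,(\mathsf r^i)_i,x')$ be a transition played under $\bar\pi$, with observed rewards $\mathsf r^i$. For a variable $\tilde\theta=(\tilde\pi,\tilde v,\tilde s)\in\Theta$, put
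\begin{equation}\label{eq:est}
D^i_k(\tilde\theta;\omega)=\tilde s^i(x,k)+\frac{\mathbf 1\{a^i=k\}}{\bar\pi^i(x,k)}
\big(\mathsf r^i+\beta\tilde v^i(x')-\tilde v^i(x)\big)\prod_{j\ne i}\frac{\tilde\pi^j(x,a^j)}{\bar\pi^j(x,a^j)}.
\end{equation}
As in residual-gradient methods \cite{baird}, we estimate a square from two independent samples. Given two transitions $\omega_x,\omega'_x$ from each state, let
\begin{equation}\label{eq:fhat}
\widehat f(\tilde\theta)=\sum_{i,x,k}\Big[\tilde\pi^i(x,k)\tilde s^i(x,k)+D^i_k(\tilde\theta;\omega_x)D^i_k(\tilde\theta;\omega'_x)\Big],
\end{equation}
and $\widehat L(z)=|z|^2\widehat f(\theta(\hat z))$. The samples and $\bar\pi$ are held fixed when $\widehat L$ is differentiated.

\paragraph{Algorithm ON-LSG, round $n$.}
\begin{enumerate}
\item Continue play until four transitions have been made from every state. At the first two visits to a state, use the test policy of candidate $1$. At the next two, use that of candidate $2$. At all other visits, play $\pi_n$.
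\item For $\nu=1,2$, form $\widehat L_\nu$ from the test transitions of candidate $\nu$.
\item With a fresh sign vector $\chi_{n+1}$, set
\[
w_{n+1}=\Gamma\Big(w_n-\gamma_n\big[\big(\nabla\widehat L_1(z_{1,n}),\ \lambda\nabla\widehat L_2(z_{2,n})\big)+\sigma\chi_{n+1}\big]\Big).
\]
\end{enumerate}

\begin{theorem}[Model-free convergence]\label{thm:on}
Let $\lambda$ be non-resonant, and let Assumptions \ref{as:step} and \ref{as:irr} hold. Then every round of ON-LSG ends almost surely, and both conclusions of Theorem \ref{thm:off} hold.
\end{theorem}

\begin{remark}[Per-iteration complexity]
Agent $i$ stores the coordinates that encode $(\pi^i,v^i,s^i)$, and one agent also stores coordinate $d$ of each block. For each test transition, agent $j$'s terms in \eqref{eq:fhat} depend on the other policies only through $\prod_{l\ne j}W^l$, where $W^l=\tilde\pi^l(x,a^l)/\bar\pi^l(x,a^l)$. Agent $j$ broadcasts $W^j$ and the derivative $b^j$ of its terms with respect to that product. Agent $i$ then needs $\sum_{j\ne i}b^j\prod_{l\ne i,j}W^l$, which takes $O(N)$ operations using partial products. The norms and the remaining sums in \eqref{eq:gradL} need $O(1)$ broadcasts per agent and round.

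A round thus costs agent $i$ a total of $O(\sum_x(|\cA^i(x)|+N))$ operations, apart from drawing its actions. No table indexed by joint actions is formed. At the current candidate $W^l\le1+1/N$, so every product of these ratios is at most $e$.
\end{remark}

\begin{remark}[Rationality]
Suppose that some agents follow fixed stationary policies and send no messages. The others face a stochastic game that again satisfies Assumption \ref{as:irr}, and Theorem \ref{thm:on} applies when they run ON-LSG among themselves. In particular, a lone learner converges to a best response. So ON-LSG is both rational and convergent in the sense of Bowling and Veloso \cite{bv}.
\end{remark}

\begin{remark}[Function approximation]
Replace the map from the cube onto $\Theta$ by any smooth map from a cube into $\Theta$, such as a smooth neural network with bounded weights. Let $f_*$ be the least value of $f$ in this class. Using \eqref{eq:cube}, Theorem \ref{thm:sgd} and Lemma \ref{lem:gap} give, for almost every $\lambda>1$,
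\[
\limsup_n\Gap(\pi_n)\le R\big(\lambda f_*+2\sqrt{\lambda f_*}\big)\qquad\text{almost surely.}
\]
The same holds for ON-LSG, by the argument of Section \ref{sec:onproof}. This is a global guarantee for the first extension proposed in \cite{ppb}.
\end{remark}

\section{Proof of Convergence}\label{sec:proof}
We use the Robbins--Siegmund theorem \cite{rs} in the following form. Let $X_n,Y_n,Z_n\ge0$ be adapted, with $\E_nX_{n+1}\le X_n-Z_n+Y_n$. Then, almost surely on $\{\sum Y_n<\infty\}$, $X_n$ has a finite limit and $\sum Z_n<\infty$. The letter $C$ denotes deterministic constants.

\subsection{Proof of Theorem \ref{thm:sgd}}
\subsubsection*{Step 1: Convergence to the critical set}
Put $G_n=\grad F(w_n)$ and $P_n=I-w_nw_n^\top$. The gradient and the noise are bounded, so expanding $\Gamma$ gives
\begin{equation}\label{eq:expand}
w_{n+1}=w_n-\gamma_n(G_n+P_n\xi_{n+1})+\rho_{n+1},\qquad|\rho_{n+1}|\le C\gamma_n^2.
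\end{equation}
Since $\nabla F$ is Lipschitz and $\nabla F(w_n)\cdot G_n=|G_n|^2$,
\begin{equation}\label{eq:descent}
\E_nF(w_{n+1})\le F(w_n)-\gamma_n|G_n|^2+C\gamma_n^2.
\end{equation}
Almost surely, therefore, $F(w_n)$ has a limit $F_\infty$ and $\sum\gamma_n|G_n|^2<\infty$.

We also have $|G_{n+1}-G_n|\le C\gamma_n$. If $|G_n|\ge2\epsilon$, then $|G_j|\ge\epsilon$ as long as $\gamma_n+\dots+\gamma_{j-1}\le\epsilon/C$, and so $\sum_{j\ge n}\gamma_j|G_j|^2\ge\epsilon^3/C$. This can hold for only finitely many $n$. Hence $G_n\to0$.

The leader has weight at least $1/3$, so \eqref{eq:block} gives $\lambda_{\nu_n}\ell(u_n)-F(w_n)\to0$. Thus $\limsup\ell(u_n)\le F_\infty$. It remains to prove that $F_\infty\le\lambda\ell_*$.

\subsubsection*{Step 2: Escape from a homogeneous saddle}
\begin{lemma}[Escape]\label{lem:escape}
Let $H:\R^d\to\R$ be positively homogeneous of degree two, with Lipschitz gradient. Suppose that $\nabla H(z)\ne0$ for all $z\ne0$, and that $H$ takes a negative value. Then there is $\eta>0$, depending only on $H$, with the following property.

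Let Assumption \ref{as:step} hold, and let $B,\sigma,C>0$. Suppose that adapted sequences satisfy
\[
z_{n+1}=z_n-\gamma_n\big(\nabla H(z_n)+e_n+\zeta_{n+1}\big)+\rho_{n+1},
\]
with $\E_n\zeta_{n+1}=0$, $|\zeta_{n+1}|\le B$ and $|\rho_{n+1}|\le C\gamma_n^2$. Call the time $n$ \emph{good} if
\[
|z_n|\le1,\qquad|e_n|\le\eta|z_n|,\qquad\E_n[\zeta_{n+1}\zeta_{n+1}^\top]\succeq\sigma^2I.
\]
Then, almost surely, infinitely many times are not good.
\end{lemma}

\begin{proof}
Let $\Lambda$ be a Lipschitz constant of $\nabla H$. By homogeneity and compactness of the sphere, there is $\mu>0$ such that
\[
\mu|y|\le|\nabla H(y)|\le\Lambda|y|,\qquad|H(y)|\le\Lambda|y|^2/2.
\]
Take $\eta=\min\{1,\mu^2/(8\Lambda)\}$. The estimates below are made at good times $n\ge n_0$, where $n_0$ is deterministic and large. In particular $\gamma_n\le1$. All $o(\cdot)$ and $O(\cdot)$ bounds are deterministic and uniform in the state.

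\emph{Rescaling.} Put $y_n=z_n/\sqrt{\gamma_n}$ and $\Delta=y_{n+1}-y_n$. Since $\nabla H$ is homogeneous of degree one and $\sqrt{\gamma_n/\gamma_{n+1}}=1+o(\gamma_n)$,
\begin{equation}\label{eq:rescaled}
\Delta=-\gamma_n\nabla H(y_n)-\sqrt{\gamma_n}\,\zeta_{n+1}+\gamma_n\varepsilon_{n+1},
\end{equation}
where
\[
|\varepsilon_{n+1}|\le\eta|y_n|+o(1)(1+|y_n|)\le2\eta(1+|y_n|).
\]
As $\sqrt{\gamma_n}|y_n|\le1$, we have $|\Delta|\le D\sqrt{\gamma_n}$ with $D=\Lambda+B+4$.

Let $\delta=H(y_{n+1})-H(y_n)$, so that $|\delta-\nabla H(y_n)\cdot\Delta|\le\Lambda D^2\gamma_n/2$. Using $|y|(1+|y|)\le1+2|y|^2$ and the choice of $\eta$, we obtain
\begin{align}
\E_n\delta&\le\gamma_n\big(C_1-\tfrac12\mu^2|y_n|^2\big),\label{eq:drift}\\
|\delta|&\le C_2\sqrt{\gamma_n}(1+|y_n|)\le2C_2,\label{eq:jump}
\end{align}
with $C_1=2\Lambda+\Lambda D^2/2$ and $C_2=\Lambda D+\Lambda D^2/2$.

\emph{Growth where $H$ is very negative.} Set
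\[
K=\max\{\Lambda,\ 4C_2,\ 2\Lambda C_1/\mu^2,\ 64C_2^2/\mu^2\}.
\]
Suppose that $h=-H(y_n)\ge K$. Then $|y_n|^2\ge2h/\Lambda\ge1$, and \eqref{eq:drift}--\eqref{eq:jump} give
\[
\E_n\delta\le-\tfrac14\gamma_n\mu^2|y_n|^2,\qquad\delta^2\le4C_2^2\gamma_n|y_n|^2,\qquad|\delta|\le h/2.
\]
In particular $H(y_{n+1})<0$, and $1/(h-\delta)\le1/h+\delta/h^2+2\delta^2/h^3$. With $U_n=-1/H(y_n)$ and $\kappa=\mu^2/(4\Lambda)$, it follows that
\begin{equation}\label{eq:U}
\E_nU_{n+1}\le\frac1h-\frac{\gamma_n\mu^2|y_n|^2}{8h^2}\le e^{-\kappa\gamma_n}U_n.
\end{equation}

\emph{Reaching that region.} By homogeneity and continuity, there is $y_*$ such that $H\le-2K$ on the closed unit ball around $y_*$. We use the barrier $\psi(y)=\exp(-M|y-y_*|^2)$, familiar from Hopf's lemma.

Suppose that $H(y_n)>-2K$, so that $t=|y_n-y_*|\ge1$. Then
\[
|-\nabla H(y_n)+\varepsilon_{n+1}|\le(\Lambda+2)(1+|y_n|)\le C_3t,\qquad C_3=(\Lambda+2)(2+|y_*|).
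\]
For fixed $M$, the third derivatives of $\psi$ and the function $(1+|y|)^2\|\nabla^2\psi(y)\|$ are bounded. Taylor's formula and \eqref{eq:rescaled} therefore give
\begin{align*}
\E_n\psi(y_{n+1})-\psi(y_n)
&\ge-\gamma_nC_3t|\nabla\psi(y_n)|+\tfrac12\gamma_n\E_n\big[\zeta_{n+1}^\top\nabla^2\psi(y_n)\zeta_{n+1}\big]-O(\gamma_n^{3/2})\\
&\ge\gamma_n\psi(y_n)\big(2M^2\sigma^2t^2-2MC_3t^2-MB^2\big)-O(\gamma_n^{3/2}).
\end{align*}
Fix $M$ so large that the last bracket is at least $1$ for all $t\ge1$. Then fix $A>0$ such that $A\psi(y)+\mu^2|y|^2/2\ge C_1+2$ for all $y$, and put $V=H-A\psi$. By \eqref{eq:drift}, after enlarging $n_0$,
\begin{equation}\label{eq:V}
\E_nV(y_{n+1})\le V(y_n)-\gamma_n\qquad\text{if }H(y_n)>-2K.
\end{equation}

\emph{Conclusion.} Fix $n\ge n_0$. Let $T$ be the first time from $n$ on that is not good, and let $\tau$ be the first time from $n$ on with $H(y_\tau)\le-2K$. By \eqref{eq:V}, the process
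\[
V(y_m)+\sum_{n\le j<m}\gamma_j,
\]
stopped at $\tau\wedge T$, is a supermartingale. Unless it stops at once, \eqref{eq:jump} shows that $V(y_m)\ge-2K-2C_2-A$ up to and including the stopping time. The process therefore has a finite limit. Since $\sum\gamma_j=\infty$, we get $\tau\wedge T<\infty$ almost surely.

On $\{\tau<T\}$, let $\tau'$ be the first time after $\tau$ with $H(y_{\tau'})>-K$. By \eqref{eq:U},
\[
X_m=U_m\exp\Big(\kappa\sum_{\tau\le j<m}\gamma_j\Big),\qquad m\ge\tau,
\]
stopped at $\tau'\wedge T$, is a positive supermartingale with $X_\tau\le1/(2K)$. We claim that it reaches $1/K$ if $T=\infty$.

If $\tau'<\infty$, then $X_{\tau'}\ge U_{\tau'}>1/K$. If $\tau'=\infty$, then $|z_m|\le1$ gives $U_m\ge2\gamma_m/\Lambda$ for all $m\ge\tau$. Summing the logarithm of the last condition in Assumption \ref{as:step} gives $\log(1/\gamma_m)=o(\sum_{j<m}\gamma_j)$. Hence $X_m\to\infty$. This proves the claim.

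The maximal inequality for non-negative supermartingales now gives $\mathbb P(T=\infty\mid\cF_n)\le1/2$. Let $E_m$ be the event that all times from $m$ on are good. We have shown that $\mathbb P(E_m\mid\cF_n)\le1/2$ for every $n\ge\max(m,n_0)$. By L\'evy's zero-one law these probabilities converge to $\mathbf 1_{E_m}$. So $\mathbb P(E_m)=0$ for every $m$.
\end{proof}

\subsubsection*{Step 3: Excluding non-optimal limits}
For $\nu=1,2$ let
\[
\mathcal O_\nu=\{c>\lambda\ell_*:\ c/\lambda_\nu\text{ is not a critical value of }\ell\}.
\]
Suppose that $F_\infty>\lambda\ell_*$. By Step 1, every limit point of $w_n$ is critical with the positive value $F_\infty$. By Lemma \ref{lem:crit}, the smaller weight tends to zero. The weights sum to one and $w_{n+1}-w_n\to0$, so there is a single $\nu$ with $z_{\nu,n}\to0$. The same lemma gives $F_\infty\in\mathcal O_\nu$.

Fix $\nu$ and a deterministic $c\in\mathcal O_\nu$, and put $H(z)=\lambda_\nu L(z)-c|z|^2$. Then
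\[
\nabla H(z)=2(\lambda_\nu\ell(\hat z)-c)z+\lambda_\nu|z|\grad\ell(\hat z),
\]
which is non-zero for $z\ne0$ by the choice of $c$. At a minimizer of $\ell$, the value of $H$ is $\lambda_\nu\ell_*-c<0$. So Lemma \ref{lem:escape} provides a number $\eta_c>0$.

By \eqref{eq:block}, block $\nu$ of \eqref{eq:expand} has the form required by that lemma. Here $e_n=2(c-F(w_n))z_{\nu,n}$, and $\zeta_{n+1}$ is block $\nu$ of $P_n\xi_{n+1}$. For a unit vector $b\in\R^d$, let $\tilde b\in\R^{2d}$ equal $b$ in block $\nu$ and zero elsewhere. Then
\[
\E_n(b\cdot\zeta_{n+1})^2\ge\sigma^2|P_n\tilde b|^2\ge\sigma^2(1-|z_{\nu,n}|^2).
\]
Apply the lemma with $\sigma/2$ in place of $\sigma$. On the event
\[
\{z_{\nu,n}\to0,\ |F_\infty-c|<\eta_c/2\}
\]
all large times are good, so this event has probability zero. Countably many of the intervals $(c-\eta_c/2,c+\eta_c/2)$ cover $\mathcal O_\nu$. Hence $\mathbb P(F_\infty>\lambda\ell_*)=0$. \qed

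\subsection{Proof of Theorem \ref{thm:off}}
Here $\ell_*=0$, so $F(w_n)\to0$ and $\ell(u_n)\le3F(w_n)\to0$. Lemma \ref{lem:gap} gives $\Gap(\pi_n)\to0$. The gap is continuous on a compact set, which proves (a).

For (b), take $\vartheta$ from \eqref{eq:loj}. Since $\alpha>2/3$ and $\vartheta<1$, we can choose $q$ with
\[
1-\alpha<q<\min\Big\{2\alpha-1,\ \frac{1-\alpha}{2\vartheta-1}\Big\}.
\]
Put
\[
X_n=n^qF(w_n),\qquad Z_n=\tfrac12n^q\gamma_n|G_n|^2,\qquad Y_n=\big(n^{q-1}F(w_n)-Z_n\big)_+.
\]
By \eqref{eq:descent} and $(n+1)^q\le n^q+n^{q-1}$,
\[
\E_nX_{n+1}\le X_n-Z_n+Y_n+Cn^{q-2\alpha}.
\]
The last term is summable. If $F(w_n)\le\delta_0$ and $Y_n>0$, then \eqref{eq:loj} gives $F(w_n)^{2\vartheta-1}\le2/(c_0^2n\gamma_n)$. In that case
\[
Y_n\le Cn^{q-1-(1-\alpha)/(2\vartheta-1)}.
\]
Since $F(w_n)\to0$, it follows that $\sum Y_n<\infty$ almost surely. By the Robbins--Siegmund theorem, $X_n$ is bounded and $\sum Z_n<\infty$. The first fact gives $F(w_n)=o(n^{-(1-\alpha)})$, and Lemma \ref{lem:gap} gives the stated rate. The second gives
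\[
\sum_n\gamma_n|G_n|\le\Big(\sum_n\gamma_nn^{-q}\Big)^{1/2}\Big(2\sum_nZ_n\Big)^{1/2}<\infty.
\]
The martingale $\sum\gamma_nP_n\xi_{n+1}$ is bounded in $L^2$, and $\sum|\rho_n|<\infty$. By \eqref{eq:expand}, $w_n$ converges.

Between consecutive changes of leader, a weight falls from above $2/3$ to below $1/3$. So there are finitely many changes, and $u_n$ converges. Its limit is a zero of $\ell$, and therefore $\pi_n$ converges to a stationary NE. \qed

\subsection{Proof of Theorem \ref{thm:on}}\label{sec:onproof}
A round has $4|\cS|$ test visits. Between them the agents follow $\pi_n$, whose chain is irreducible and so reaches an unfinished state in finite time. Thus the round ends almost surely.

Let $\cF_n$ be the history at the start of round $n$. Consider a given test visit to $x$ in this round. Conditionally on everything before that visit, the transition has a law determined by the game and by an $\cF_n$-measurable test policy. So, given $\cF_n$, the transitions $\omega_x$ and $\omega'_x$ of a candidate are independent and have that law. From \eqref{eq:est},
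\[
\E_nD^i_k(\tilde\theta;\omega_x)=\tilde s^i(x,k)+g^i_{x,k}(\tilde v,\tilde\pi)\qquad\text{for all }\tilde\theta\in\Theta.
\]
Hence $\E_n\widehat f=f$ on $\Theta$, and $\E_n\widehat L_\nu=L$ on $\R^d$.

The test policies are bounded below, so $\widehat f$ is a polynomial of fixed degree with uniformly bounded coefficients. It follows that $\nabla\widehat L_\nu$ is uniformly bounded on the unit ball, and that $\E_n\nabla\widehat L_\nu=\nabla L$. ON-LSG therefore has the form \eqref{eq:sgd}, where $\xi_{n+1}$ is a bounded centered sampling error plus the independent term $\sigma\chi_{n+1}$. Assumption \ref{as:noise} holds, and Theorem \ref{thm:off} applies. \qed

\section{Examples and Limits}\label{sec:examples}
\subsection{The SG-SP direction in the prisoner's dilemma}\label{sec:pd}
The ODE of \cite{ppb} moves $\pi^i(x,k)$ at the rate $\sqrt{\pi^i(x,k)}\,|g^i_{x,k}|$ times a smoothed sign. That sign is opposite to the partial derivative of the Filar--Vrieze objective. As computed there, this derivative is minus the sum of \emph{all} agents' Bellman errors when agent $i$ plays $k$.

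Take one state, two agents, actions $\mathsf C$ and $\mathsf D$, and
\[
r^i(a)=\tfrac13\big(1+2\cdot\mathbf 1\{a^{-i}=\mathsf C\}-\mathbf 1\{a^i=\mathsf C\}\big).
\]
The only NE is $(\mathsf D,\mathsf D)$. Let agent $i$ play $\mathsf C$ with probability $t\in(0,1)$, and let $v=v_\pi$. Both of its own Bellman errors are non-zero. The summed error is $(1-t)/3$ for $\mathsf C$ and $-t/3$ for $\mathsf D$. So $t$ increases along every interior trajectory, away from the equilibrium. The instability lemma of \cite{ppb} infers the sign of the derivative from agent $i$'s error alone, and this is the step that fails.

\subsection{A continuous read-out forces spurious minima}
Our output rule switches between two candidates. The next result shows that some discontinuity of this kind is necessary. For $\epsilon\in[0,1)$, let $\mathcal G_\epsilon$ be the one-state, two-agent game with common reward
\[
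r(\mathsf A,\mathsf A)=1,\qquad r(\mathsf A,\mathsf B)=r(\mathsf B,\mathsf A)=\epsilon,\qquad r(\mathsf B,\mathsf B)=0.
\]
The equilibria of $\mathcal G_0$ are $(\mathsf A,\mathsf A)$ and $(\mathsf B,\mathsf B)$. For $\epsilon>0$ only the first remains.

\begin{proposition}\label{prop:ghost}
Let $Y$ be a compact metric space, and let $\Pi$ map $Y$ continuously to profiles. Let $\Phi_\epsilon(y)$ be jointly continuous, and suppose that $\Pi(\arg\min\Phi_\epsilon)$ is the set of NE of $\mathcal G_\epsilon$ for every $\epsilon$. Then there is an open set $U$ such that, for all small $\epsilon>0$,
\[
\min_Y\Phi_\epsilon<\min_{\overline U}\Phi_\epsilon<\inf_{\partial U}\Phi_\epsilon.
\]
In particular, $\Phi_\epsilon$ has a local minimum that is not global.
\end{proposition}
\begin{proof}
Let $U$ be the set of $y$ such that, under $\Pi(y)$, both agents play $\mathsf A$ with probability less than $1/2$. On $\partial U$ the larger of the two probabilities equals $1/2$. So $U$ contains a minimizer of $\Phi_0$, while the compact set $\partial U$ contains none. The second inequality thus holds at $\epsilon=0$, and it persists by continuity. The first holds because $\Pi(\overline U)$ contains no NE when $\epsilon>0$.
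\end{proof}

\subsection{The step-size $1/n$ is not enough}
Apply Proposition \ref{prop:ghost} to the game losses on $Y=\Sp^{d-1}$, and fix a small $\epsilon>0$. We get an open set $U$ and a point $u_0\in U$ with $0<\ell(u_0)=\min_{\overline U}\ell<\min_{\partial U}\ell$.

By \eqref{eq:block}, under the ODE a non-zero block stays non-zero, and its direction follows $-\lambda_\nu\grad\ell$. So the ODE is trapped whenever both candidates start near $u_0$ with positive weight. Noise is therefore essential. The condition $\alpha<1$ is essential too.

\begin{proposition}
In this game, run OFF-LSG from $z_1=z_2=u_0/\sqrt2$ with steps $\gamma_n=\kappa/n$, $n\ge n_0$, where $b=2\kappa\lambda\max\ell<1/2$. The probability that $F(w_n)\ge\ell(u_0)$ for all $n\ge n_0$ tends to $1$ as $n_0\to\infty$.
\end{proposition}
\begin{proof}
Let $T$ be the first time at which, for some $\nu$, either $\hat z_{\nu,n}\notin U$ or $|z_{\nu,n}|<\frac12(n_0/n)^b$. For $n<T$ we have $\gamma_n/|z_{\nu,n}|\le h_n$, where $h_n=2\kappa n^{b-1}n_0^{-b}$. Note that $h_n\le2\kappa/n_0$ and $\sum_{n\ge n_0}h_n^2=O(1/n_0)$.

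The functions $\log|z|$ and $\ell(\hat z)$ have gradients $O(|z|^{-1})$ and Hessians $O(|z|^{-2})$. By \eqref{eq:expand}, before time $T$ each of their increments along $z_{\nu,n}$ is a drift, plus a martingale difference of size $O(h_n)$, plus $O(h_n^2)$. By \eqref{eq:block}, the drift is at least $-b/n$ for the first function and at most $0$ for the second.

Fix a small $\delta>0$. By Doob's inequality, with probability tending to $1$, all partial sums of the non-drift terms up to $T$ are at most $\delta$ in absolute value. On that event, for all finite $n\le T$,
\[
|z_{\nu,n}|\ge2^{-1/2}e^{-\delta-b/n_0}(n_0/n)^b,\qquad\ell(\hat z_{\nu,n})\le\ell(u_0)+\delta.
\]
A direction moves by $O(1/n_0)$ per step, so it can leave $U$ only by coming that close to $\partial U$. For small $\delta$ and large $n_0$, both ways of stopping are excluded. Thus $T=\infty$, and both candidates stay in $U$.
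\end{proof}

\subsection{Second derivatives cannot be retained}
The map $\ell\mapsto F$ is linear. No lift that is linear in the loss, in any finite dimension, can be $C^2$ and still have a direction of negative curvature at every non-optimal critical point.

\begin{proposition}
Let $Y$ be a compact smooth manifold without boundary, let $d\ge2$, and let $\ell\mapsto F_\ell$ be a linear map from $C^\infty(\Sp^{d-1})$ to $C^2(Y)$. Suppose that $\min F_\ell=0$ whenever $\min\ell=0$, and that $\min F_1>0$ for the constant loss $1$. Then, for some $\ell$ with $\min\ell=0$, the function $F_\ell$ has a non-optimal critical point with positive semidefinite Hessian.
\end{proposition}
\begin{proof}
Let $y$ minimize $F_1$. Let $J(\ell)\in\R^m$ list the value, gradient and Hessian of $F_\ell$ at $y$ in a fixed chart. Choose a smooth partition of unity $\ell_0,\dots,\ell_m$ in which each $\ell_j$ equals $1$ somewhere. By Carath\'eodory's theorem for cones, $J(1)=\sum_jc_jJ(\ell_j)$ for some $c_j\ge0$, at least one of which is zero. Then $\ell=\sum_jc_j\ell_j$ has minimum $0$, and $J(\ell)=J(1)$. So $y$ is the required point.
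\end{proof}

\section{Conclusions}\label{sec:concl}
Stationary equilibria of general-sum stochastic games can be found by descent. Two unequally weighted copies of a penalized Filar--Vrieze objective give a compact program without spurious local minima. SGD with ordinary polynomial step-sizes converges almost surely to its global minimum, also when the gradient is estimated from play. The same holds for any smooth non-negative loss on a sphere or a box, up to the factor $\lambda$.

Three questions remain open.
\begin{enumerate}
\item For which classes of games does the lighter candidate find a better region in polynomial time?
\item When is the sampling noise of play enough, without the added signs $\chi_n$?
\item How does the lift perform in practice, particularly with function approximation? We have reported no experiments.
\end{enumerate}

\end{document}
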